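\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{earlier}{Theorem}
\renewcommand{\theearlier}{\Alph{earlier}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Approximate controllability of the Kawahara equation]
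{A short proof of the global approximate controllability of the periodic Kawahara equation at any time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ahamed and Mondal showed that the Kawahara equation on the circle, forced through a finite symmetric set of nonzero Fourier modes, is approximately controllable at any time in the mean-zero Sobolev spaces $H^s_0(\T)$, $s\in\mathbb N$, exactly when these modes generate $\Z$. We give a short, self-contained proof, valid for all real $s\ge0$. Its analytic part consists of one integration by parts in time and one contraction argument. It uses no Bourgain spaces, energy estimates or global well-posedness theory.
\end{abstract}

\keywords{Kawahara equation, approximate controllability, Agrachev--Sarychev approach, normal form.}
\subjclass[2020]{93B05, 35Q53}
\maketitle

\section{Introduction}

The Kawahara equation \cite{Kaw} is a model for long nonlinear waves in which dispersion of third and fifth order both matter. We consider it on the circle $\T=\R/2\pi\Z$, with a control force $\eta$:
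\begin{equation}\label{eq}
\begin{cases}
u_t-u_{xxxxx}+u_{xxx}+uu_x=\eta(t,x) & \text{in }(0,T)\times\T,\\
u(0)=u_0 .
\end{cases}
\end{equation}
The unforced Cauchy problem was studied by Hirayama \cite{Hir} and Kato \cite{Kato}, using spaces of the type introduced by Bourgain \cite{Bou}. For forces supported in an open subset of $\T$, Zhang and Zhao proved exact controllability between states of equal mean, in any time for small states \cite{ZZ12} and in large time for arbitrary states \cite{ZZ15}. Here the force acts instead on finitely many Fourier modes, and neither the time nor the size of the states is restricted.

Write $\Z^*=\Z\setminus\{0\}$. For $s\in\R$, let $H^s_0=H^s_0(\T)$ be the space of real distributions of mean zero
\[
a=\sum_{k\in\Z^*}\hat a_ke^{ikx}\qquad\text{with}\qquad
\|a\|_s^2:=\sum_{k\in\Z^*}|k|^{2s}|\hat a_k|^2<\infty .
\]
This norm is equivalent to the usual Sobolev norm. For $s\ge0$, a \emph{solution} of \eqref{eq} is a function $u\in C([0,T];H^s_0)$ with $u(0)=u_0$ that satisfies the equation in the sense of distributions, where $uu_x$ means $\frac12(u^2)_x$. For a finite set $I\subset\Z^*$, put
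\[
\cH(I):=\operatorname{span}_\R\{\sin kx,\ \cos kx:\ k\in I\}.
\]
The set $I$ is \emph{symmetric} if $I=-I$, and a \emph{generator} if it generates the additive group $\Z$.

\begin{definition}[Approximate controllability]
Equation \eqref{eq} is \emph{approximately controllable} in $H^s_0$ at time $T$ by $\cH(I)$-valued controls if, for all $u_0,u_1\in H^s_0$ and $\eps>0$, there are a piecewise constant control $\eta:[0,T]\to\cH(I)$ and a solution $u$ of \eqref{eq} with $\|u(T)-u_1\|_s\le\eps$.
\end{definition}

Chen \cite{Chen} established a property of this kind for the KdV equation. For \eqref{eq}, Ahamed and Mondal obtained the following characterization.

\begin{earlier}[{\cite[Theorem 1.1]{AM}}]\label{thmA}
For $T>0$, $s\in\mathbb N$ and a finite symmetric set $I\subset\Z^*$, approximate controllability in the above sense holds if and only if $I$ is a generator.
\end{earlier}

Our purpose is to prove Theorem \ref{thmA} by elementary means. The argument does not distinguish integer values of $s$, so it gives slightly more.

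\begin{theorem}\label{main}
Let $T>0$, let $s\ge0$ be real, and let $I\subset\Z^*$ be finite and symmetric. Then \eqref{eq} is approximately controllable in $H^s_0(\T)$ at time $T$ by piecewise constant $\cH(I)$-valued controls if and only if $I$ is a generator.
\end{theorem}

\begin{remark}
The choice $I=\{\pm1\}$ shows that the two profiles $\sin x$ and $\cos x$ suffice. We also prove that solutions are unique in $C([0,T];H_0^s)$, so our trajectories are the same as those considered in \cite{AM}.
\end{remark}

As in \cite{AM}, the control mechanism is that of Agrachev and Sarychev \cite{AS05,AS06}, in the short-time form due to Glatt-Holtz, Herzog and Mattingly \cite{GHM} and Nersesyan \cite{Ner}. One adds $\delta^{-1/2}\zeta$ to the state, waits for a short time $\delta$, and subtracts $\delta^{-1/2}\zeta$. The net displacement is close to $-\zeta\zeta_x$. Most of the work lies in justifying this asymptotic property and in composing such moves. In \cite{AM} this requires local well-posedness through a quoted bilinear estimate in Bourgain spaces, global a priori bounds (separately for $s=0$, $s=1$, $s=2$ and $s\ge3$), Lipschitz stability of the flow, further energy estimates for data in $H^{s+7}$, and a double induction. Zhao's $L^2$ result for the Benjamin--Ono equation \cite{Zhao} likewise combines global well-posedness, stability and an energy estimate. Mondal \cite{Mon} has given a different approach to the KdV and Kawahara equations, based on linearizing the Burgers equation around a return trajectory.

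Our proof rests on one observation. In a suitable elementary norm, the quadratic Duhamel term of \eqref{eq} on $[0,\delta]$ is bounded with a factor $\delta^{3/5}$, and $\frac35>\frac12$. States of size $\delta^{-1/2}$ therefore behave as \emph{small} data on $[0,\delta]$. A single contraction then gives both the solution and its asymptotics, for every $s\ge0$ and for data that are merely in $H^s_0$. The error is uniform on bounded sets of data, so the moves can be composed without a separate stability theorem. On the algebraic side, one identity shows that the attainable frequencies form a subgroup of $\Z$, and this replaces the inductions.

Several ingredients are borrowed, although everything we use is proved below. Integration by parts in time was developed for the periodic KdV equation by Babin, Ilyin and Titi \cite{BIT}; Geba and Lin \cite{GL} applied such reductions to the Kawahara equation on the line. The time-integrated operator $Q_t$ of Section \ref{sec:proofs} is the analogue of one used by Gubinelli \cite{Gub}. Integrating by parts against a primitive that vanishes at an endpoint, which yields a power of the time and unconditional uniqueness without frequency cutoffs, is a device of Gubinelli, Li, Li and Oh \cite[Section 1.5]{GLLO}. Realizable translations and the use of only local solutions appear, for semilinear equations, in Buffe, Duca and Parada \cite{BDP}. The cancellation coming from $\sin^2+\cos^2=1$ and the passage from small time to a prescribed time are standard in this subject; see \cite{Ner,AM}.

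Section \ref{sec:statements} states the two facts about the equation that we need, and Section \ref{sec:algebra} contains the algebraic lemma. Theorem \ref{main} is deduced in Section \ref{sec:control}. The two facts are proved in Section \ref{sec:proofs}.

\section{Uniqueness and Asymptotic Property}\label{sec:statements}

From now on $s\ge0$ is fixed. We write $B(a,\eps)$ for the closed ball of $H^s_0$ with centre $a$ and radius $\eps$, and $\cP$ for the space of real trigonometric polynomials of mean zero.

\begin{proposition}[Uniqueness]\label{unique}
For $u_0\in H^s_0$ and a piecewise constant $\eta:[0,T]\to\cP$, problem \eqref{eq} has at most one solution.
\end{proposition}

\begin{proposition}[Asymptotic property]\label{asymp}
Let $u_0\in H^s_0$, $\zeta,\eta\in\cP$ and $\eps>0$. There is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and every $a\in B(u_0,\eps)$, the problem
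\begin{equation}\label{scaled}
u_t-u_{xxxxx}+u_{xxx}+uu_x=\delta^{-1}\eta,\qquad u(0)=a+\delta^{-1/2}\zeta
\end{equation}
has a solution on $[0,\delta]$, and
\[
u(\delta)-\delta^{-1/2}\zeta\in B(u_0+\eta-\zeta\zeta_x,\,2\eps).
\]
\end{proposition}

Note that the ball of admissible $a$ does not shrink with $\delta$. Every trajectory that we construct is a finite concatenation of solutions supplied by Proposition \ref{asymp}, so no other existence result is needed.

\section{An Algebraic Result}\label{sec:algebra}

\begin{lemma}\label{algebra}
Let $I\subset\Z^*$ be a finite generator. Suppose that a set $\cG\subset H^s_0$ has the following properties:
\begin{enumerate}
\item[(a)] $\cG$ is closed and $\cG+\cG\subset\cG$;
\item[(b)] $\cH(I)\subset\cG$;
\item[(c)] if $\zeta\in\cP$ and $\R\zeta\subset\cG$, then $-\zeta\zeta_x\in\cG$.
\end{enumerate}
Then $\cG=H^s_0$.
\end{lemma}

\begin{proof}
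For $k\in\Z$ let $E_k:=\{\partial_x\operatorname{Re}(ce^{ikx}):c\in\mathbb C\}$. Thus $E_0=\{0\}$, and $E_k$ is spanned by $\sin kx$ and $\cos kx$ if $k\neq0$. The set $K:=\{k\in\Z:E_k\subset\cG\}$ is symmetric, and it contains $I\cup\{0\}$ by (b).

Take nonzero $j,l\in K$ and $c\in\mathbb C$, and let $\zeta$ and $\xi$ be the real and imaginary parts of $ce^{ijx}-e^{-ilx}$. Both lie in the vector space $E_j+E_l$, which is contained in $\cG$ by (a). By (c) and (a), $\cG$ contains
\[
-\zeta\zeta_x-\xi\xi_x=-\tfrac12\,\partial_x\bigl|ce^{ijx}-e^{-ilx}\bigr|^2
=\partial_x\operatorname{Re}\bigl(ce^{i(j+l)x}\bigr).
\]
Hence $j+l\in K$. So $K$ is a subgroup of $\Z$ containing $I$, that is, $K=\Z$. By (a), $\cG$ contains $\cP$ and its closure $H^s_0$.
\end{proof}

\section{Approximate Controllability}\label{sec:control}

\begin{definition}
We say that $u_0$ \emph{can be steered} into a set $S\subset H^s_0$ in time $t>0$ if, for some piecewise constant $\eta:[0,t]\to\cH(I)$, problem \eqref{eq} has a solution on $[0,t]$ with $u(t)\in S$.
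\end{definition}

Controls and solutions can be concatenated, and the times then add. We first deduce the theorem from the following small-time statement.

\begin{proposition}\label{small}
Let $I\subset\Z^*$ be a finite generator. For all $u_0,u_1\in H^s_0$ and $\eps,\sigma>0$, the state $u_0$ can be steered into $B(u_1,\eps)$ in a time less than $\sigma$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Sufficiency.} Let $I$ be a generator, $u_0,u_1\in H^s_0$ and $\eps>0$. By Proposition \ref{asymp} with $\zeta=\eta=0$, there is $\delta_0>0$ such that the zero control takes $B(u_1,\eps)$ into $B(u_1,2\eps)$ in any time less than $\delta_0$. Choose an integer $N\geq1$ with $\sigma:=T/N<\delta_0$. Any state can be steered into $B(u_1,2\eps)$ in time exactly $\sigma$: enter $B(u_1,\eps)$ before time $\sigma$ by Proposition \ref{small}, and then switch the control off. Doing this $N$ times steers $u_0$ into $B(u_1,2\eps)$ in time $T$.

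\smallskip\noindent
\textbf{Necessity.} If $I$ is not a generator, then $I\subset d\Z$ for some $d\ge2$. Let $u$ solve \eqref{eq} with $u_0=0$ and a piecewise constant $\cH(I)$-valued control. Then $u(t,x+2\pi/d)$ solves the same problem, so it equals $u$ by Proposition \ref{unique}. The Fourier coefficients of $u(T)$ at $k=\pm1$ therefore vanish, and $\|u(T)-\cos x\|_s\ge\|\cos x\|_s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{small}]
Let $\cG$ be the set of $h\in H^s_0$ such that, for all $\eps,\sigma>0$, \emph{every} $u_0\in H^s_0$ can be steered into $B(u_0+h,\eps)$ in a time less than $\sigma$. The claim is that $\cG=H^s_0$, so we check the hypotheses of Lemma \ref{algebra}. Fix $u_0$, $\eps$ and $\sigma$. Each move below takes a time less than $\sigma$.

(a) The definition shows that $\cG$ is closed. If $h_1,h_2\in\cG$, steer $u_0$ to some $v\in B(u_0+h_1,\eps)$, and then steer $v$ into $B(v+h_2,\eps)\subset B(u_0+h_1+h_2,2\eps)$.

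(b) For $\eta\in\cH(I)$, apply Proposition \ref{asymp} with $\zeta=0$, $a=u_0$ and $\delta<\min(\delta_0,\sigma)$.

(c) Let $\zeta\in\cP$ with $\R\zeta\subset\cG$. Take $\delta_0$ from Proposition \ref{asymp} with $\eta=0$, and fix $0<\delta<\min(\delta_0,\sigma)$. Since $\delta^{-1/2}\zeta\in\cG$, we can steer $u_0$ to $a+\delta^{-1/2}\zeta$ for some $a\in B(u_0,\eps)$. In time $\delta$, the zero control takes this state to $b+\delta^{-1/2}\zeta$ for some $b\in B(u_0-\zeta\zeta_x,2\eps)$. Since $-\delta^{-1/2}\zeta\in\cG$, the latter state can be steered into $B(b,\eps)\subset B(u_0-\zeta\zeta_x,3\eps)$.

As $u_0$, $\eps$ and $\sigma$ were arbitrary, (a)--(c) hold.
\end{proof}

\section{Proof of Propositions \ref{unique} and \ref{asymp}}\label{sec:proofs}

\subsection{The function space and a bilinear estimate}
In this subsection $C$ depends only on $s$. The indices $j$, $l$ and $k=j+l$ always belong to $\Z^*$, and we put $m=\min(|j|,|l|)$ and $M=\max(|j|,|l|)$. Then
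\begin{equation}\label{weights}
|k|\le2M\le2|j||l| .
\end{equation}
By \eqref{weights} and the Cauchy--Schwarz inequality, $|k|^s|\widehat{(ab)}_k|\le2^s\|a\|_s\|b\|_s$ for $a,b\in H^s_0$. Since $\sum k^{-2}<\infty$, it follows that
\begin{equation}\label{product}
\|(ab)_x\|_{s-2}\le C\|a\|_s\|b\|_s .
\end{equation}

Let $\cL:=\partial_t-\partial_x^5+\partial_x^3$. Its free group $\cW(t)$ multiplies the $k$-th Fourier coefficient by $e^{i\omega_kt}$, where $\omega_k=k^5+k^3$. It is isometric and strongly continuous on each of our Sobolev spaces. Set
\[
\cJ f(t):=\int_0^t\cW(t-\theta)f(\theta)\,d\theta,\qquad
\cD(u,v):=\cJ\bigl(\tfrac12(uv)_x\bigr).
\]
Taking Fourier coefficients, we see that $u\in C([0,T];H^s_0)$ solves \eqref{eq} if and only if
\begin{equation}\label{duhamel}
u=\cW(\cdot)u_0+\cJ\eta-\cD(u,u).
\end{equation}

For $\tau>0$, let $X_\tau$ be the Banach space of functions $u(t)=\cW(t)U(t)$ with $U\in C([0,\tau];H^s_0)\cap C^1([0,\tau];H^{s-2}_0)$, normed by
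\[
\|u\|_{X_\tau}:=\sup_{[0,\tau]}\|u\|_s+\tau^{3/5}\sup_{[0,\tau]}\|\cL u\|_{s-2}
=\sup_{[0,\tau]}\|U\|_s+\tau^{3/5}\sup_{[0,\tau]}\|U'\|_{s-2}.
\]
Since $\cL\cW(\cdot)a=0$ and $\cL\cJ f=f$, for $a\in H^s_0$ and $f\in C([0,\tau];H^s_0)$ we have
\begin{equation}\label{linear}
\|\cW(\cdot)a\|_{X_\tau}=\|a\|_s,\qquad
\|\cJ f\|_{X_\tau}\le(\tau+\tau^{3/5})\sup_{[0,\tau]}\|f\|_s .
\end{equation}

\begin{lemma}\label{bilinear}
If $u,v\in X_\tau$, then $\cD(u,v)\in X_\tau$ and
\[
\|\cD(u,v)\|_{X_\tau}\le C\tau^{3/5}\|u\|_{X_\tau}\|v\|_{X_\tau}.
\]
\end{lemma}

\begin{proof}
By \eqref{product}, $\cL\cD(u,v)=\frac12(uv)_x$ is continuous with values in $H^{s-2}_0$, and the second term of the norm obeys the stated bound. It remains to estimate $\cD(u,v)$ in $C([0,\tau];H^s_0)$.

Since $j^2+jl+l^2\ge\frac34M^2$, the resonance function
\[
\Omega:=\omega_k-\omega_j-\omega_l=jlk\,\bigl(5(j^2+jl+l^2)+3\bigr)
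\]
satisfies $|\Omega|\ge|k|mM^3$. For $0\le t\le\tau$ put
\[
q_{jl}(t):=\frac{ik}{2}\int_0^te^{-i\Omega\theta}\,d\theta,
\qquad\text{so that}\qquad
|q_{jl}(t)|\le\tau M\quad\text{and}\quad|q_{jl}(t)|\le\frac{|k|}{|\Omega|}\le\frac1{mM^3}.
\]
The geometric means of these two bounds, with weights $(\frac35,\frac25)$ and $(\frac15,\frac45)$, give
\begin{equation}\label{symbol}
|q_{jl}(t)|\le\frac{\tau^{3/5}}{m^{2/5}M^{3/5}}\le\frac{\tau^{3/5}}{m},
\qquad
|q_{jl}(t)|\le\frac{\tau^{1/5}}{m^{4/5}M^{11/5}}\le\frac{\tau^{1/5}}{m\,l^2}.
\end{equation}
Let $Q_t(a,b)$ have Fourier coefficients $\sum_{j+l=k}q_{jl}(t)\hat a_j\hat b_l$, $k\in\Z^*$. We have $1/m\le1/|j|+1/|l|$, so Young's convolution inequality and the Cauchy--Schwarz inequality give, for nonnegative sequences $\lambda$ and $\mu$,
\[
\Bigl\|\sum_{j+l=k}\frac{\lambda_j\mu_l}{m}\Bigr\|_{\ell^2_k}
\le\Bigl\|\frac{\lambda_j}{j}\Bigr\|_{\ell^1}\|\mu\|_{\ell^2}
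+\|\lambda\|_{\ell^2}\Bigl\|\frac{\mu_l}{l}\Bigr\|_{\ell^1}
\le C\|\lambda\|_{\ell^2}\|\mu\|_{\ell^2}.
\]
Take $\lambda_j=|j|^s|\hat a_j|$, and $\mu_l=|l|^s|\hat b_l|$ or $\mu_l=|l|^{s-2}|\hat b_l|$. By \eqref{weights} and \eqref{symbol},
\begin{equation}\label{Q}
\|Q_t(a,b)\|_s\le C\tau^{3/5}\|a\|_s\|b\|_s,\qquad
\|Q_t(a,b)\|_s\le C\tau^{1/5}\|a\|_s\|b\|_{s-2}.
\end{equation}
The majorants do not depend on $t$. By dominated convergence and \eqref{Q}, the map $(t,a,b)\mapsto Q_t(a,b)$ is therefore continuous from $[0,\tau]\times H^s_0\times H^{s-2}_0$ to $H^s_0$.

Now write $u(t)=\cW(t)U(t)$ and $v(t)=\cW(t)V(t)$. The $k$-th Fourier coefficient of $\cW(-t)\cD(u,v)(t)$ is
\[
\sum_{j+l=k}\int_0^tq_{jl}'(\theta)\,\hat U_j(\theta)\,\hat V_l(\theta)\,d\theta .
\]
Integrate each term by parts. As $q_{jl}(0)=0$ and $q_{jl}=q_{lj}$, we get
\[
\cW(-t)\cD(u,v)(t)=Q_t\bigl(U(t),V(t)\bigr)
-\int_0^t\Bigl[Q_\theta\bigl(U(\theta),V'(\theta)\bigr)+Q_\theta\bigl(V(\theta),U'(\theta)\bigr)\Bigr]d\theta .
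\]
Sums and integrals may be exchanged because, for fixed $k$, the sums of absolute values are bounded uniformly in $\theta$ by the estimates above. The right-hand side is continuous in $H^s_0$. By \eqref{Q}, its norm is at most
\[
C\bigl(\tau^{3/5}+2\tau\cdot\tau^{1/5}\cdot\tau^{-3/5}\bigr)\|u\|_{X_\tau}\|v\|_{X_\tau}
=3C\tau^{3/5}\|u\|_{X_\tau}\|v\|_{X_\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{unique}}
\begin{proof}
Let $u$ and $v$ be two solutions, and let $t_0$ be the largest time such that they agree on $[0,t_0]$. Suppose $t_0<T$, and translate time so that $t_0=0$. For small $\tau$ the force is constant on $(0,\tau)$. By \eqref{duhamel} and \eqref{product}, $u$ and $v$ then belong to $X_\tau$, with norms that stay bounded as $\tau\to0$. Since $u-v=-\cD(u+v,u-v)$, Lemma \ref{bilinear} gives
\[
\|u-v\|_{X_\tau}\le C\tau^{3/5}\|u+v\|_{X_\tau}\|u-v\|_{X_\tau}.
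\]
Thus $u=v$ on $[0,\tau]$ for small $\tau$, which contradicts the choice of $t_0$.
\end{proof}

\subsection{Proof of Proposition \ref{asymp}}
\begin{proof}
Let $0<\delta\le1$ and $a\in B(u_0,\eps)$. Now $C$ may depend on $s,u_0,\zeta,\eta,\eps$, but not on $\delta$ or $a$. Put
\[
h:=\eta-\zeta\zeta_x\in\cP,\qquad w(t):=\delta^{-1/2}\zeta+\frac t\delta\,h\quad(0\le t\le\delta).
\]
The function $w$ is an approximate solution, since the terms of order $\delta^{-1}$ cancel in its residual:
\[
r:=\delta^{-1}\eta-\cL w-ww_x
=w_{xxxxx}-w_{xxx}-\delta^{-1/2}\,\frac t\delta\,(\zeta h)_x-\Bigl(\frac t\delta\Bigr)^2hh_x .
\]
On $[0,\delta]$ we have $\|w\|_s+\|r\|_s\le C\delta^{-1/2}$ and $\|\cL w\|_{s-2}\le C\delta^{-1}$. By the definition of the norm and \eqref{linear},
\begin{equation}\label{sizes}
\|w\|_{X_\delta}\le C\delta^{-1/2},\qquad\|\cJ r\|_{X_\delta}\le C\delta^{1/10}.
\end{equation}
The function $u=w+v$ solves \eqref{scaled} if $\cL v=r-\frac12\bigl((2w+v)v\bigr)_x$ and $v(0)=a$. We therefore look for a fixed point of
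\[
\Phi(v):=\cW(\cdot)a+\cJ r-\cD(2w+v,v)
\]
in the closed ball of $X_\delta$ with centre $\cW(\cdot)a$ and radius $1$. Elements of this ball have norm at most $\|u_0\|_s+\eps+1$. For $v,v_1,v_2$ in the ball, Lemma \ref{bilinear} and \eqref{sizes} give
\begin{align*}
\|\Phi(v)-\cW(\cdot)a\|_{X_\delta}&\le C\delta^{1/10}+C\delta^{3/5}\delta^{-1/2}\le C\delta^{1/10},\\
\|\Phi(v_1)-\Phi(v_2)\|_{X_\delta}&=\|\cD(2w+v_1+v_2,\,v_1-v_2)\|_{X_\delta}
\le C\delta^{1/10}\|v_1-v_2\|_{X_\delta}.
\end{align*}
As soon as $C\delta^{1/10}<1$, the map $\Phi$ is a contraction of the ball. Its fixed point $v$ gives a solution $u=w+v$ of \eqref{scaled}, and $\|v(\delta)-\cW(\delta)a\|_s\le C\delta^{1/10}$. Consequently
\[
\bigl\|u(\delta)-\delta^{-1/2}\zeta-(u_0+h)\bigr\|_s=\|v(\delta)-u_0\|_s
\le\|a-u_0\|_s+\|\cW(\delta)u_0-u_0\|_s+C\delta^{1/10}.
\]
The first term on the right is at most $\eps$. The other two do not depend on $a$ and tend to $0$ with $\delta$. This proves the proposition, and completes the proof of Theorem \ref{main}.
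\end{proof}

\end{document}
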